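\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{nosep,label=(\alph*)}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\sc Assumption}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}
\def\id{\mathrm{id}}
\def\one{\mathbf{1}}

\title{Honest Inference for Nonparametric In-Context Learning:\\ A Sharp Threshold at Half the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An in-context learner is pretrained on $B$ tasks from an unknown prior. Its target is the Bayes predictor, the posterior mean of a new regression function given $n$ examples. We determine how many tasks are needed for inference on this predictor when coverage must hold for all priors on smooth functions. The answer is a sharp threshold at $\log B=I_n/2$, where $I_n$ is the mutual information between a task and its context. Below the threshold, every honest confidence interval for the Bayes predictor must essentially cover the latent function itself. Above it, honest intervals can be shorter than any given power of $1/n$, provided each pretraining task has $n\log^2n$ examples. For latent Gaussian process models the threshold is explicit and is attained without knowing the mean or covariance. There, the optimal $95\%$ half-length lies between $1.96$ and $2.34$ posterior standard deviations throughout the superpolynomial range below the threshold, and is negligible above it. If the tasks have only $n+1$ to $2n$ examples, the threshold is strictly larger, but by at most a logarithmic factor.
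\end{abstract}

\section{Introduction}
In-context learning (ICL) is the ability of a pretrained model to solve a new task from examples in its prompt while its parameters stay frozen \citep{brown}. When tasks are drawn from a prior $F$, the best such rule is the posterior mean $M_F$ \citep{xie}. Nonparametric theory has concentrated on prediction, giving minimax rates in the context length \citep{kim,ching} and bounds on the distance to $M_F$ \citep{wakayama}. \citet{shang} raised the problem of inference on $M_F$ at an unseen task. They place $M_F$ in a reproducing kernel Hilbert space (RKHS) indexed by the empirical measure of the context, and derive confidence intervals from a central limit theorem for kernel ridge regression.

That work leaves two questions open. The first concerns assumptions. Its conditions bear on $M_F$ and on the spectrum of a kernel over contexts, and they must persist as the context grows. It is not known what can be inferred if one assumes only that the task functions are smooth. The second concerns the curse of dimensionality. The measure-indexed representation is meant to tame a context of growing dimension, but no lower bound says what a long context really costs.

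We answer both questions. Call an interval \emph{honest} if it covers $M_F$ uniformly over priors whose draws have a sub-Gaussian RKHS norm. Let $I_n$ be the mutual information between a task and $n$ of its examples. We show that honest inference on $M_F$ becomes more precise than inference on the latent function at
\[
B=\exp\{(1/2+o(1))I_n\}
\]
pretraining tasks, if each has at least $n\log^2n$ examples. With fewer tasks, an honest interval must essentially cover the latent function, even if the pretraining functions are observed exactly (Theorem~\ref{thm:lower}). With more, it can have length $O(n^{-A})$ for any $A$ (Theorem~\ref{thm:upper}). This is not only a worst-case statement: it holds at every prior that satisfies a regularity condition on its information. The latent Gaussian process model of \citet{shang} is covered under polynomial eigenvalue decay, and there one procedure attains the threshold without knowing the prior (Theorem~\ref{thm:gp}). For the cubic spline prior, for example, the threshold is $\log B\sim n^{1/4}/\sqrt8$.

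The closest earlier results concern distribution-free regression. \citet{barber} showed that a confidence interval for a binary regression function with nonatomic features must be a prediction interval. \citet{lee} showed that vanishing length is possible when the effective support size of the features is below the square of the sample size, and not otherwise. Our basic lower bound applies Barber's resampling idea to the latent functions, together with random coding \citep{shannon}. The resulting finite task pools are those studied empirically by \citet{raventos}. The upper bound of \citet{lee} relies on repeated feature values. Prompts never repeat, and even quantized prompts have effective support $e^{\Theta(n\log n)}$, whereas $I_n=o(\sqrt n)$. Our main new step replaces the entropy of the prompt by its information about a task that is never observed. It uses a higher-order correction of a pilot fit, in the spirit of \citet{robins}, inside a chi-square test in the spirit of \citet{acharya}. In empirical Bayes theory, \citet{ignatiadis} give intervals for posterior means and \citet{armstrong} give moment-based intervals for latent effects, both for scalar parameters.

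Section~\ref{sec:frame} sets up the problem and constructs the interval. Section~\ref{sec:asymp} states the lower and upper bounds and treats the Gaussian process example. Section~\ref{sec:proofs} contains all proofs.

\section{Honest Inference in the In-Context Learning Framework}\label{sec:frame}
Let $\mu$ be a known probability measure on $\cX=[0,1]^d$ with density bounded away from zero, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. Let $\cH$ be an RKHS on $\cX$ with kernel $R$.
\begin{assumption}\label{A1}
There are $C_X,\kappa>0$ and $\theta\in(0,1)$ such that, for all $g\in\cH$,
\[
|g(x)-g(x')|\le C_X\|g\|_\cH|x-x'|^\kappa,\qquad \|g\|_\infty\le C_X\|g\|_2^{1-\theta}\|g\|_\cH^\theta .
\]
\end{assumption}
Assumption~\ref{A1} is in force throughout. It implies $\|g\|_\infty\lesssim\|g\|_\cH$, and it holds for the Sobolev space of order $\beta>d/2$ with $\theta=d/(2\beta)$.

An example from a function $f$ is a pair $(X,Y)$ with
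\[
Y=f(X)+\varepsilon,\qquad X\sim\mu\ \text{ and }\ \varepsilon\sim N(0,1)\ \text{ independent}.
\]
Its law is $P_f$, and $P_F^j=\int P_f^{\otimes j}dF(f)$. We observe $B$ independent tasks $\mathbf W=(W_1,\ldots,W_B)$, where $W_b$ consists of $m\ge n+1$ examples from an unobserved $f_b\sim F$. A new task $f\sim F$ supplies a context $D_n$ of $n$ examples, and $X\sim\mu$ is an independent query. The target is
\[
M_F(D_n,x)=\E_F[f(x)\mid D_n],
\]
defined everywhere by Bayes' formula. Limits are taken as $n\to\infty$, with $B$ and $m$ depending on $n$. The letters $c,C$ denote positive constants free of $n$.

\subsection{Honest Intervals and Context Information}
Fix $L>0$ and let
\[
\cF=\big\{F:\ F\text{ is a law on }\cH,\ \E_F\exp(\|f\|_\cH^2/L^2)<2\big\}.
\]
Any bounded prior and, by Fernique's theorem, any Gaussian prior on $\cH$ belongs to $\cF$ for large $L$. A possibly randomized interval $\cC_n=\cC_n(\mathbf W,D_n,X)$ is \emph{honest} at level $\alpha\in(0,1)$ if
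\[
\liminf_n\inf_{F\in\cF}\PP_F\{M_F(D_n,X)\in\cC_n\}\ge1-\alpha .
\]
This averages over the prompt. The interval is \emph{promptwise honest} if, more strongly,
\[
\liminf_n\inf_{F\in\cF}\inf_{D,x}\PP_F\{M_F(D,x)\in\cC_n(\mathbf W,D,x)\}\ge1-\alpha .
\]
For $f\sim F$ and $D_j\sim P_f^{\otimes j}$, define the information density and the mutual information by
\[
\imath_j=\log\frac{dP_f^{\otimes j}}{dP_F^j}(D_j),\qquad I_j=I_j(F)=\E\,\imath_j .
\]
The sequence $I_j$ is nondecreasing and subadditive, and $I_1\le\E_F\|f\|_2^2/2\le C$ on $\cF$.
\begin{assumption}\label{A2}
The prior belongs to $\cF$, and there are $C_0,C_I\ge1$ and $0<a<\min\{1/2,1-\theta\}$ such that, for $j\ge1$ and $|t|\le1$,
\[
C_I^{-1}j^a\le I_j\le C_Ij^a,\qquad \log\E e^{t(\imath_j-I_j)}\le C_0t^2I_j .
\]
\end{assumption}
Assumption~\ref{A2} says that information grows at a nonparametric rate and concentrates. It is imposed only on the prior at which length is measured, and coverage is always required over all of $\cF$. For Sobolev spaces with $\beta\ge d$, the restriction on $a$ is just $a<1/2$. Chernoff's bound gives, for $0<\epsilon\le1$ and $\gamma\ge2(1+C_0)I_j$,
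\begin{equation}\label{tails}
\PP(|\imath_j-I_j|>\epsilon I_j)\le2e^{-c\epsilon^2I_j},\qquad \PP(\imath_j>\gamma)\le e^{-\gamma/2}.
\end{equation}

\subsection{A Certified Confidence Interval}\label{sec:method}
The procedure takes a working prior $G\in\cF$, which may be wrong, and an exponent $A>0$. It tests whether $P_F^{n+1}$ is close to $P_G^{n+1}$. Assume $m\ge m_1:=\lceil n\log^2n\rceil$, and put
\[
N=n+1,\qquad\eta=n^{-2A-1},\qquad\delta=\eta/N .
\]

We first quantize the examples. Split $\cX$ into equal cubes of diameter at most $\delta^{1/\kappa}$. Split $[-1/\delta,1/\delta]$ into equal intervals of length at most $\delta$, and add its complement as one more cell. Use as few cells as possible, and let $\cA$ be the set of product cells. An example is replaced by its cell with probability $1-\delta$ and by a uniform element of $\cA$ otherwise. Write $p_f$ for the resulting law, $p_f^N=p_f^{\otimes N}$ and $p_F^N=\int p_f^NdF$. Then $p_f\ge1/q$, where $q=|\cA|/\delta=n^{O(1)}$. With $I=I_N(G)$ and $w_n=\log\log n$, set
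\[
\nu=p_G^N,\qquad K=2e^{(1+1/w_n)I},\qquad k=1+\Big\lfloor\frac{I}{w_n^3\log n}\Big\rfloor,\qquad\Lambda=(Nq)^k .
\]

Each pretraining task is processed as follows. Draw $g$ from the posterior under $G$ given the first $\lfloor m_1/2\rfloor$ examples. Quantize the next $2k=o(n)$ examples to $\xi_1,\ldots,\xi_{2k}$. For $\omega\in\cA^N$, define
\begin{align*}
v(\omega)&=p_g^N(\omega)\one\{p_g^N(\omega)\le K\nu(\omega)\},\\
h(\omega)&=v(\omega)\sum_{j=0}^{k-1}\ \sum_{i_1<\cdots<i_j}\ \prod_{l=1}^j\Big(\frac{\one\{\xi_l=\omega_{i_l}\}}{p_g(\omega_{i_l})}-1\Big),\\
\widehat\chi_k&=\prod_{l=1}^k\Big(\frac{\one\{\xi_{2l-1}=\xi_{2l}\}}{p_g(\xi_{2l})}-1\Big),\qquad
\rho=\binom Nk\widehat\chi_k+\Lambda(1-\|v\|_1).
\end{align*}
Here $v$ is a truncated guess at the law of a fresh prompt from the same task, and $h$ corrects it to order $k-1$. The statistic $\rho$ measures the remaining bias, whatever the true prior is.
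\begin{lemma}\label{lem:bias}
We have $|h|\le\Lambda v$ and $|\rho|\le2\Lambda$. For every $F$, $\E_F\rho\ge0$ and
\[
\|p_F^N-\E_Fh\|_1\le2(\E_F\rho)^{1/2}+\E_F\rho .
\]
\end{lemma}
Give functions on $\cA^N$ the inner product $\langle u,u'\rangle=\sum_\omega u(\omega)u'(\omega)/\nu(\omega)$, so that $\|u\|_1\le\|u\|$. Regard $\Psi=(h,v)$ as an element of the direct sum of two copies of this space. Let $\bar\Psi_1,\bar\Psi_2$ be its averages over two disjoint sets of $B_0=\lfloor B/2\rfloor$ tasks, and let $\bar\rho$ be the average of $\rho$ over all tasks. Put
\[
U=\langle\bar\Psi_1-\E_G\Psi,\ \bar\Psi_2-\E_G\Psi\rangle,\qquad\zeta=2\Lambda^2\sqrt K/B_0 .
\]
We \emph{accept} $G$ if $\zeta\le\eta^5$, $\E_G\rho\le\eta^2$, $\bar\rho\le\eta^2/2$ and $U\le\eta^2/2$. We then report
\begin{equation}\label{CI}
\cC_n=M_G(D_n,X)\pm n^{-A}\ \text{ if $G$ is accepted},\qquad\cC_n=\mathbb R\ \text{ otherwise}.
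\end{equation}
The test is run once on the pretraining data, so nothing is refitted for a new task.

\section{Asymptotic Properties}\label{sec:asymp}
\subsection{Inference Below the Threshold}
\begin{theorem}\label{thm:lower}
Let $F$ satisfy Assumption~\ref{A2}, let $\epsilon\in(0,1/2)$, and let $\cC_n$ be honest. There is $c>0$ such that
\begin{equation}\label{latent}
\liminf_n\PP_F\big\{\operatorname{dist}(f(X),\cC_n)\le e^{-cI_n}\big\}\ge1-\alpha
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $\log B\le(1/2-\epsilon)I_n$;
\item $m\le2n$, $\limsup_n(2I_{2n}-I_{4n})/I_n<1$, and $\log B\le(1/2+c_0)I_n$, where $c_0>0$ depends only on $F$;
\item $\cC_n$ is promptwise honest and $\log B\le(1-\epsilon)I_n$.
\end{enumerate}
Cases (a) and (c) hold for every $m$, even if $f_1,\ldots,f_B$ are observed.
\end{theorem}
Thus an honest interval for the posterior mean has to span the posterior itself. This does not contradict the limit theorem of \citet{shang}, which is conditional on their assumptions on $M_F$. It shows that assumptions giving shorter intervals with polynomially many tasks do not follow from smoothness of the tasks, and cannot be confirmed from the pretraining data.

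\subsection{Inference Above the Threshold}
\begin{theorem}\label{thm:upper}
Fix $A,\epsilon>0$.
\begin{enumerate}
\item If $m\ge m_1$, the interval \eqref{CI} satisfies $\PP_F\{M_F(D_n,X)\notin\cC_n\}\to0$, uniformly in $F,G\in\cF$ and $B$.
\item Suppose also that $G=G_n$ satisfies Assumption~\ref{A2} for $j\le m_1$ with constants free of $n$, and that $\chi^2(P_F^{m_1}\|P_G^{m_1})\le e^{-cI_n(G)}$ for some $c>0$. If
\[
\log B\ge(1/2+\epsilon)I_n(G),
\]
then $\PP_F(|\cC_n|=2n^{-A})\to1$.
\item If only $m\ge n+1$, another interval satisfies (a), and satisfies (b) when $\log B\ge C_1I_n(G)\log n$. This interval uses $C_0$, and $C_1$ depends only on $A,C_0,d,\kappa$.
\end{enumerate}
\end{theorem}
Taking $G=F$ shows that the constant $1/2$ in Theorem~\ref{thm:lower}(a) is sharp at every prior satisfying Assumption~\ref{A2}. Theorem~\ref{thm:lower}(b) shows that some condition on $m$ is needed to reach it. Theorem~\ref{thm:lower}(c) shows that averaging coverage over the prompt is also needed. The tolerance in part (b) above allows $G$ to be fitted from data, as we do next.

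\subsection{Example: Latent Gaussian Process Model}\label{sec:gp}
Let $F\in\cF$ be Gaussian with unknown mean function and unknown covariance function $C_F$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_F$ in $L^2(\mu)$. We assume that, for some $\lambda>0$ and $0<a<\min\{1/2,1-\theta\}$,
\begin{equation}\label{eig}
\lambda_l\sim\lambda l^{-1/a},\qquad C_F(X,X)>0\ \text{ almost surely}.
\end{equation}
Nothing is assumed about the eigenfunctions.
\begin{lemma}\label{lem:gp}
Every Gaussian $F\in\cF$ satisfies the second inequality of Assumption~\ref{A2}, with $C_0$ depending only on $\cH$ and $L$. Under \eqref{eig}, it satisfies all of Assumption~\ref{A2}, and
\[
I_n\sim\frac12\sum_l\log(1+n\lambda_l)\sim\frac{\pi(\lambda n)^a}{2\sin(\pi a)}.
\]
\end{lemma}
Let $\sigma_n^2=\operatorname{Var}_F(f(X)\mid D_n,X)$. Let $\phi,\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$.
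\begin{theorem}\label{thm:gp}
Let $F\in\cF$ be Gaussian and satisfy \eqref{eig}, and let $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item Suppose that $\log B\le(1/2-\epsilon)I_n$, or that $m\le2n$ and $\log B\le(1/2+c_0)I_n$. Then every honest interval has $\liminf_n\E_F[|\cC_n|/\sigma_n]\ge2z$, and $\limsup_n\PP_F(|\cC_n|\le2r\sigma_n)<1$ for all $r<z$.
\item Let $r>2\phi(z)/\alpha$. There is an honest interval with $\PP_F(|\cC_n|\le2r\sigma_n)\to1$ if $\log B/\log n\to\infty$.
\item Let $A>0$. There is an honest interval with $\PP_F(|\cC_n|\le2n^{-A})\to1$ if $m\ge n\log^2n$ and $\log B\ge(1/2+\epsilon)I_n$, or if $\log B\ge2C_1I_n\log n$.
\end{enumerate}
The intervals in (b) and (c) do not depend on $F$, $a$ or $\lambda$.
\end{theorem}
For $\alpha=0.05$ we have $z\approx1.96$ and $2\phi(z)/\alpha\approx2.34$. So across the range $\log n\ll\log B\le(1/2-\epsilon)I_n$, further pretraining improves the optimal length by a factor of at most $1.2$. Beyond the threshold, the length is $o_\PP(\sigma_n)$ for any $A>1/2$. Reporting the interval of (b) when the test in (c) rejects gives one honest procedure for both regimes.

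For integrated Brownian motion on $[0,1]$ with uniform design, take $\cH$ to be the first-order Sobolev space. Then $\lambda_l\sim(\pi l)^{-4}$, and the threshold is $I_n/2\sim n^{1/4}/\sqrt8$.

We do not determine the exact length constant below the threshold, the exact threshold for $m<n\log^2n$, or an upper bound for promptwise honesty. The tests are not computationally efficient.

\section{Appendix: Proofs}\label{sec:proofs}
Write $\chi(f,g)=\sum_{\xi\in\cA}p_f(\xi)^2/p_g(\xi)-1$, which lies in $[0,q]$.

\subsection{Proof of Lemma \ref{lem:bias}}
Each factor in the products defining $h$ and $\widehat\chi_k$ has modulus at most $q$. Since $\sum_{j<k}(Nq)^j\le\Lambda$, the two pointwise bounds follow. Given $(f,g)$, the $\xi_l$ are i.i.d.\ from $p_f$. Hence $\E[\widehat\chi_k\mid f,g]=\chi(f,g)^k$ and $\E[h\mid f,g]=T_{f,g}\one\{p_g^N\le K\nu\}$, where
\[
T_{f,g}(\omega)=p_g^N(\omega)\sum_{|S|<k}\prod_{i\in S}\Big(\frac{p_f(\omega_i)}{p_g(\omega_i)}-1\Big),\qquad|T_{f,g}|\le\Lambda p_g^N,
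\]
and $S$ ranges over subsets of $\{1,\ldots,N\}$.

Let $p_t=(1-t)p_g+tp_f$. Then $T_{f,g}$ is the Taylor polynomial of degree $k-1$ of $t\mapsto p_t^{\otimes N}$ at $0$, evaluated at $1$. With $u_t=(p_f-p_g)/p_t$,
\[
\partial_t^kp_t^{\otimes N}(\omega)=k!\,p_t^{\otimes N}(\omega)\sum_{|S|=k}\prod_{i\in S}u_t(\omega_i).
\]
Under $p_t$, the function $u_t$ has mean zero and second moment at most $\chi(f,g)/(1-t)$. The products above are therefore orthogonal under $p_t^{\otimes N}$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{taylor}
\|p_f^N-T_{f,g}\|_1\le\Big\{\binom Nk\chi(f,g)^k\Big\}^{1/2}\int_0^1k(1-t)^{k/2-1}dt=2\Big\{\binom Nk\chi(f,g)^k\Big\}^{1/2}.
\end{equation}
The indicator changes $T_{f,g}$ by at most $\Lambda(1-\|v\|_1)$ in $\ell^1$. Both summands of $\rho$ have nonnegative mean, so taking expectations and using Jensen's inequality proves the lemma.\qed

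\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Reduction for (a) and (b).} In case (b), replace $\epsilon$ by $c_0$. In this proof let $K=\lceil e^{(1-\epsilon)I_n}\rceil$. Draw $g_1,\ldots,g_K$ i.i.d.\ from $F$ and let $F_K$ be their empirical measure. By the law of large numbers, $\PP(F_K\in\cF)\to1$. Generate all tasks from $F_K$, so that $f=g_{J_0}$ and $f_b=g_{J_b}$ with independent uniform labels. In this experiment, honesty gives $M_{F_K}(D_n,X)\in\cC_n$ with probability at least $1-\alpha-o(1)$.

Put $\ell_j=(dP_{g_j}^{\otimes n}/dP_F^n)(D_n)$. The triple $(f,D_n,X)$ has the same law as under $F$, and $\ell_{J_0}=e^{\imath_n}$. By Bayes' formula,
\[
|M_{F_K}(D_n,X)-f(X)|\le e^{-\imath_n}\sum_{j\ne J_0}\ell_j\big(|g_j(X)|+|f(X)|\big).
\]
For $j\ne J_0$, the function $g_j$ is independent of $(f,D_n,X)$. Also, $\ell_j$ integrates to one both over $g_j\sim F$ and over $D_n\sim P_F^n$. So the sum has mean at most $2K\E_F|f(X)|\le CK$. By \eqref{tails} and Markov's inequality, the left side is at most $e^{-\epsilon I_n/4}$ with probability tending to one. Thus \eqref{latent} holds in this experiment.

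Let $P=P_F^m$, and let $\bar P$ be the marginal law of $\mathbf W$ in this experiment. Given labels with $J_0\notin\{J_1,\ldots,J_B\}$, the triple $(f,D_n,X)$ is independent of $\mathbf W$. So the law of $(\mathbf W,f,D_n,X)$ is within total variation $B/K+\mathrm{TV}(\bar P,P^{\otimes B})$ of its law under $F$. It remains to show that this tends to zero. In case (a), bounding the second term by the probability of a repeated label gives $B/K+B^2/K\to0$.

\emph{Case (b).} Now labels do repeat, and we show that this cannot be detected. We may take $m=2n$. Let $s(W,W')$ be the density, with respect to $P\otimes P$, of two tasks that share one function drawn from $F$. Let $\widetilde P$ have density $\prod_b(1+u_b)$ with respect to $P^{\otimes B}$, where
\[
u_b=K^{-1}\sum_{i<b}\{s(W_i,W_b)-1\}.
\]
Under $\widetilde P$, task $b$ chooses each $i<b$ as its parent with probability $1/K$ and is then drawn from $s(W_i,\cdot)P$. If it has no parent, it is drawn from $P$.

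Partition the tasks by family under $\widetilde P$ and by label under $\bar P$. Consider a partition whose blocks have size at most two. It gives the same conditional law of $\mathbf W$ in both models. It is also at least as likely under $\bar P$: joining a given singleton has probability $1/K$ in both, while starting a new block has probability $1-(b-1)/K$ under $\widetilde P$ and no less under $\bar P$. Hence
\[
\mathrm{TV}(\bar P,\widetilde P)\le\widetilde P(\text{some family has three or more members})\le B^3/K^2 .
\]

Under $P^{\otimes B}$ we have $\E u_b=0$ and $u_b\ge-B/K\ge-1/2$. Also $u-\log(1+u)\le\min(u^2,|u|)$ for $u\ge-1/2$. Split $s=s'+s''$ with $s'=s\one\{s\le K\}$. Split $u_b=u_b'+u_b''$ accordingly, centering each part given $W_b$. Then
\[
\min(u_b^2,|u_b|)\le4u_b'^2+2|u_b''|,\qquad\E u_b'^2\le BK^{-2}\E s'^2,\qquad\E|u_b''|\le2BK^{-1}\E s''.
\]
Writing $\E_*$ for expectation over two tasks that share a function, we obtain
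\[
\mathrm{KL}(P^{\otimes B}\|\widetilde P)=\sum_b\E\{u_b-\log(1+u_b)\}\le\frac{4B^2}{K}\,\E_*\min(s/K,1).
\]
For such a pair, $\log s$ is the sum of the information densities of the two tasks minus that of their union. By hypothesis, $2I_{2n}-I_{4n}\le(1-3c_1)I_n$ for some $c_1>0$ and large $n$. So \eqref{tails} gives $\PP_*\{\log s>(1-2c_1)I_n\}\le e^{-c_2I_n}$ for some $c_2>0$.

Choose $c_0<\min(c_1/3,c_2/3,1/10)$. Then $\E_*\min(s/K,1)\le e^{-c_1I_n}+e^{-c_2I_n}$, while $B^2/K\le e^{3c_0I_n}$. Thus the divergence tends to zero, as do $B^3/K^2$ and $B/K$. Pinsker's inequality completes this case.

\emph{Case (c).} Now let $K=e^{(1-\epsilon/2)I_n}$ and $F^f=(1-1/K)F+\delta_f/K$, where $f$ is the new task. Then $\PP_F(F^f\in\cF)\to1$. Given $(f,D_n,X)$, the laws of $\mathbf W$ under $F^f$ and $F$ differ by at most $B/K\to0$ in total variation. Promptwise honesty therefore gives $\PP_F\{M_{F^f}(D_n,X)\in\cC_n\}\ge1-\alpha-o(1)$. By Bayes' formula,
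\[
|M_{F^f}(D_n,X)-f(X)|\le Ke^{-\imath_n}|M_F(D_n,X)-f(X)|.
\]
By \eqref{tails}, this is at most $e^{-\epsilon I_n/4}$ with probability tending to one.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
We need two more lemmas.
\begin{lemma}\label{lem:tv}
If $F,G\in\cF$ and $\|p_F^N-p_G^N\|_1\le11\eta$, then $\PP_F(|M_F-M_G|>n^{-A})\le Cn^{-1/2}$.
\end{lemma}
\begin{proof}
Let $Q$ be the Markov kernel that spreads each bounded cell according to $\mu\otimes\mathrm{Leb}$ and sends each unbounded cell to a fixed law. Let $\bar f$ equal, on each cube, the value of $f$ at its center. Then $\|P_f-P_{\bar f}\|_1\le\|f-\bar f\|_\infty\le C_X\delta\|f\|_\cH$. Moreover,
\[
\|Qp_{\bar f}-P_{\bar f}\|_1\le2\delta+\delta\|\phi'\|_1+2P_{\bar f}(|Y|>1/\delta)\le C\delta(1+\|f\|_\cH).
\]
Markov kernels contract $L^1$, so $\|Qp_f-P_f\|_1\le C\delta(1+\|f\|_\cH)$. Taking products and mixing gives $e_n:=\|P_F^N-P_G^N\|_1\le11\eta+CN\delta\le C\eta$.

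Let $\pi_F,\pi_G$ be the densities of $(D_n,X)$ and let $\pi=\min(\pi_F,\pi_G)$. Then
\[
\pi|M_F-M_G|\le|\pi_FM_F-\pi_GM_G|+(\pi_F-\pi)|M_F|+(\pi_G-\pi)|M_G|.
\]
The first term on the right integrates to at most $\int|y_N|\,|dP_F^N-dP_G^N|$. Second moments of $Y$ are bounded on $\cF$, so by Cauchy--Schwarz each of the three terms integrates to at most $C\sqrt{e_n}$. The probability in question is therefore at most $e_n+Cn^A\sqrt{e_n}\le Cn^{-1/2}$.
\end{proof}

The next lemma uses a standard affinity argument for posterior concentration; compare \citet{zhang}.
\begin{lemma}\label{lem:post}
Let $G$ be as in Theorem~\ref{thm:upper}(b), $I=I_N(G)$ and $t=O(I/n)$. For large $n$:
\begin{enumerate}
\item If $\|f\|_\cH^2,\|g\|_\cH^2\le I$ and $\int\min\{(f-g)^2,1\}d\mu\le t$, then $\|f-g\|_2^2\le t$ and $\chi(f,g)\le2t$.
\item Let $f\sim G$, and let $g$ be a posterior draw given $j\le m_1$ examples from $f$. Suppose $\gamma:=jt/18\ge\max\{I,2(1+C_0)I_j\}$. Then the hypotheses of (a) hold on an event of probability at least $1-Ce^{-cI}$. Restricted to that event, the law of $(f,g)$ has density at most $e^\gamma$ with respect to $G\otimes G$.
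\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $u=\|f-g\|_\infty>1$. Then $\|f-g\|_2^2\le u^2t$, and Assumption~\ref{A1} gives $u^{2\theta}\le Ct^{1-\theta}I^\theta\le Cn^{a+\theta-1}\to0$, a contradiction. So $u\le1$ and $\|f-g\|_2^2\le t$. By data processing, $\chi(f,g)\le\int(e^{(f-g)^2}-1)d\mu\le2t$.

(b) Put $\ell_f=dP_f^{\otimes j}/dP_G^j$. The triple $(f,g,D_j)$ has density $\ell_f\ell_g$ with respect to $G\otimes G\otimes P_G^j$. By \eqref{tails} and symmetry, $\max(\ell_f,\ell_g)\le e^\gamma$ with probability at least $1-2e^{-\gamma/2}$. Restricted to this event, $(f,g)$ has density at most
\[
e^\gamma\int\sqrt{\ell_f\ell_g}\,dP_G^j=e^\gamma\Big(\int e^{-(f-g)^2/8}d\mu\Big)^j\le\exp\Big(\gamma-\frac j9\int\min\{(f-g)^2,1\}d\mu\Big).
\]
The part where the last integral exceeds $t$ thus has probability at most $e^{-\gamma}$. Finally, $f$ and $g$ both have law $G\in\cF$, so each norm bound fails with probability at most $2e^{-I/L^2}$.
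\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
We may assume $\zeta\le\eta^5$ and $\E_G\rho\le\eta^2$, since otherwise $\cC_n=\mathbb R$. Let $\psi=\E_F\Psi-\E_G\Psi$ and $\tau=\|\psi\|$, and let $\Sigma$ be the covariance operator of $\Psi$ under $F$. Then
\[
\E_FU=\tau^2,\qquad\operatorname{Var}_FU=B_0^{-2}\operatorname{tr}\Sigma^2+2B_0^{-1}\langle\psi,\Sigma\psi\rangle .
\]
When the true prior is $G$, the draw $g$ has law $G$. So $0\le\E_Gv\le\nu$, which gives $\|\E_Gv\|\le1$ and $\|\E_Fv\|\le1+\tau$. For an independent copy $\Psi'=(h',v')$, we have $|\langle\Psi,\Psi'\rangle|\le2\Lambda^2\langle v,v'\rangle$ and $0\le\langle v,v'\rangle\le K$. Since $0\preceq\Sigma\preceq\E_F[\Psi\otimes\Psi]$,
\[
\operatorname{tr}\Sigma^2\le\E_F\langle\Psi,\Psi'\rangle^2\le4\Lambda^4K\|\E_Fv\|^2\le4\Lambda^4K(1+\tau)^2 .
\]
This bound is linear in $K$, which is the source of the exponent $1/2$. With $\tau_*=\max(\tau,\eta)$, it yields
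\[
\operatorname{Var}_FU\le\zeta^2(1+\tau)^2+2\zeta(1+\tau)\tau^2\le8\zeta\tau_*^4/\eta^4 .
\]
Also $\operatorname{Var}_F\bar\rho\le4\Lambda^2/B\le\zeta$. By Chebyshev's inequality, with probability at least $1-C\eta$,
\begin{equation}\label{cheb}
|U-\tau^2|\le\tau_*^2/4,\qquad|\bar\rho-\E_F\rho|\le\eta^2/4 .
\end{equation}
If $\tau>\eta$ or $\E_F\rho>\eta^2$, then $G$ is rejected on this event. Otherwise Lemma~\ref{lem:bias}, applied to $F$ and to $G$, gives $\|p_F^N-p_G^N\|_1\le3\eta+\tau+3\eta\le7\eta$, and Lemma~\ref{lem:tv} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Here $I\asymp n^a$, $I=I_n(G)+O(1)$ and $\log\Lambda=O(I/w_n^3)$. Hence $\zeta\le e^{-\epsilon I/2}\le\eta^5$ for large $n$.

To bound $\E_G\rho$, apply Lemma~\ref{lem:post} with $j=\lfloor m_1/2\rfloor$ and $t=k/(11N)$. This is allowed because $\gamma\asymp I\log n/w_n^3$, while $I_j\lesssim I(\log n)^{2a}$ and $2a<1$. We get
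\[
\binom Nk\E_G\chi(f,g)^k\le(2eNt/k)^k+C\Lambda e^{-cI}\le2^{-k}+C\Lambda e^{-cI}.
\]
Next, $\pi_0:=\E_G(1-\|v\|_1)$ is the probability that $p_g^N(\omega)>K\nu(\omega)$ when $g\sim G$ and $\omega$ quantizes $N$ examples from $g$. If the examples are instead drawn from $P_G^N$ independently of $g$, this probability is at most $\pi_0/K$. A change of measure gives $\pi_0\le\PP\{\imath_N>\log(K/2)\}+\pi_0/2$. By \eqref{tails}, $\Lambda\pi_0\le4\Lambda e^{-cI/w_n^2}$. Thus $\E_G\rho$ tends to zero faster than any power of $n$.

Finally, let $\ell=dP_F^{m_1}/dP_G^{m_1}$ and $\chi_0=\E_G(\ell-1)^2$. By Cauchy--Schwarz and $\E_Gp_g^N=\nu$,
\[
|\E_Fh(\omega)-\E_Gh(\omega)|^2\le\Lambda^2\big(\E_G[|\ell-1|p_g^N(\omega)]\big)^2\le\Lambda^2\nu(\omega)\,\E_G[(\ell-1)^2p_g^N(\omega)].
\]
The same bound holds for $v$. Dividing by $\nu(\omega)$ and summing gives $\tau^2\le2\Lambda^2\chi_0$. Also $\E_F\rho\le\E_G\rho+2\Lambda\sqrt{\chi_0}$. Both are $o(\eta^2)$, so $G$ is accepted on the event \eqref{cheb}.
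\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
We certify that $p_F^N$ lies near a known linear space, and then compare distributions on the sets of \citet{yatracos}. With $I=I_N(G)$, redefine
\[
j=\lfloor n/2\rfloor,\quad\gamma=1+2(1+C_0)I,\quad t=18\gamma/j,\quad l=\lceil\log^2n\rceil,\quad k=l+\lceil200Nt\rceil,
\]
and $\Lambda=(Nq)^k$. Let $\mathcal S$ be the set of $g$ with $\|g\|_\cH^2\le I$ and $G\{f:\|f-g\|_2^2\le t\}\ge e^{-2\gamma}$. Let $\mathcal N$ be a maximal subset of $\mathcal S$ with pairwise $L^2$ distances above $2\sqrt t$, or $\{0\}$ if $\mathcal S$ is empty. The balls of radius $\sqrt t$ around its points are disjoint, so $|\mathcal N|\le e^{2\gamma}$.

For each task, draw $g$ from the posterior under $G$ given $j$ examples, and let $g'$ be a nearest point of $\mathcal N$. From $2l$ further examples form $\rho'=(36t)^{-l}\widehat\chi_l$, with $g'$ in place of $g$. Then $|\rho'|\le(Nq)^l\le\Lambda$ and $\E_F\rho'=\E_F\{\chi(f,g')/(36t)\}^l$.

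Let $V$ be the span of the products of $p_{g'}^N$, $g'\in\mathcal N$, with functions of fewer than $k$ coordinates of $\omega$. It contains every $T_{f,g'}$, and $\dim V\le\Lambda e^{2\gamma}$. Put $\|p\|_V=\sup_{u\in V}|p\{u>0\}|$, and let $\widehat p$ be the empirical law of the $B$ quantized $N$-tuples, one from each task. The sets $\{u>0\}$ have VC dimension at most $\dim V$, so $\E_F\|\widehat p-p_F^N\|_V\le C(\dim V/B)^{1/2}$ \citep[Chapters 3--4]{devroye}. We use \eqref{CI}, now accepting $G$ when
\[
B\ge\Lambda^2e^{2\gamma}\eta^{-3},\qquad\E_G\rho'\le\eta,\qquad\bar\rho'\le\eta/2,\qquad\|\widehat p-\nu\|_V\le\eta .
\]
Under the first condition, with probability at least $1-C\sqrt\eta$,
\begin{equation}\label{vc}
|\bar\rho'-\E_F\rho'|\le\eta/4,\qquad\|\widehat p-p_F^N\|_V\le\eta/2 .
\end{equation}

For coverage, we may therefore assume that $\E_F\rho',\E_G\rho'\le\eta$ and $\|p_F^N-\nu\|_V\le3\eta/2$. Then $\PP_F\{\chi(f,g')>36t\}\le\eta$. When $\chi(f,g')\le36t$, the bound \eqref{taylor} is at most $2(36eNt/k)^{k/2}\le2^{1-l/2}\le\eta$. So
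\[
u_F=\E_F[T_{f,g'}\one\{\chi(f,g')\le36t\}]\in V
\]
satisfies $\|p_F^N-u_F\|_1\le2\eta$, and likewise $\|\nu-u_G\|_1\le2\eta$. Using the sets where $u_F-u_G$ is positive and negative, we get $\|p_F^N-\nu\|_1\le2\|p_F^N-\nu\|_V+8\eta\le11\eta$. Lemma~\ref{lem:tv} applies.

For acceptance, take $G$ and $F$ as in (b). The part of the event in Lemma~\ref{lem:post}(b) where $g\notin\mathcal S$ has probability at most $e^\gamma e^{-2\gamma}$. On the rest, $\|f-g'\|_2^2\le9t$, so $\chi(f,g')\le18t$ by Lemma~\ref{lem:post}(a). Hence $\E_G\rho'$ and $\E_F\rho'$ are both at most
\[
2^{-l}+(Nq)^l(Ce^{-cI}+\sqrt{\chi_0})=o(\eta).
\]
Also $\|p_F^N-\nu\|_V\le\sqrt{\chi_0}=o(\eta)$, and $\log(\Lambda^2e^{2\gamma}\eta^{-3})\le C_1I_n(G)\log n$. So $G$ is accepted on the event \eqref{vc}.
\end{proof}

\subsection{Proofs in Section \ref{sec:gp}}
\begin{proof}[Proof of Lemma \ref{lem:gp}]
Given $j$ design points, let $\mathbf C$ be the Gram matrix of $C_F$, with eigenvalues $e_i$. Put $J=\frac12\log\det(\id+\mathbf C)$. In the eigenbasis of $\mathbf C$, we have $\imath_j-J=\frac12\sum_i(Z_i^2-\varepsilon_i^2)$. Here the pairs $(Z_i,\varepsilon_i)$ are independent, and each is standard bivariate normal with correlation $(1+e_i)^{-1/2}$. In particular $\E J=I_j$. The $i$th term $\frac12(Z_i^2-\varepsilon_i^2)$ is $\{e_i/(1+e_i)\}^{1/2}$ times a product of two independent standard normals. For $|t|\le1$, Bernoulli's inequality gives
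\[
\E[e^{t(\imath_j-J)}\mid X_1,\ldots,X_j]=\prod_i\Big(1-\frac{t^2e_i}{1+e_i}\Big)^{-1/2}\le e^{t^2J}.
\]
Let $J^{(i)}$ be $J$ computed without $X_i$. Then $J-J^{(i)}=-\frac12\log[(\id+\mathbf C)^{-1}]_{ii}$ lies in $[0,b]$, where $b=1+\sup_{F\in\cF}\E_F\|f\|_\infty^2$. Hadamard's inequality gives $\sum_i(J-J^{(i)})\le J$. So $J/b$ is self-bounding, and Theorem 6.12 of \citet{blm} gives $\log\E e^{s(J-I_j)/b}\le(e^s-s-1)I_j/b$ for all real $s$. Taking $s=b(t+t^2)$ proves the first claim.

For the asymptotics we combine the two Jensen bounds of \citet{seeger} and \citet{opper}. Let $\Gamma$ be the covariance operator of $F$ on $\cH$. Put $u_x=\Gamma^{1/2}R(\cdot,x)$ and $S_j=\sum_{i\le j}u_{X_i}\otimes u_{X_i}$. The nonzero eigenvalues of $\E S_1$ are the $\lambda_l$. By concavity of the log-determinant,
\[
2I_n=\E\log\det(\id+S_n)\le\sum_l\log(1+n\lambda_l).
\]
Conversely, $2(I_{j+1}-I_j)=\E\log(1+\sigma_j^2)$, where
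\begin{equation}\label{var}
\sigma_j^2=\langle u_X,(\id+S_j)^{-1}u_X\rangle_\cH\ge C_F(X,X)/(1+bj).
\end{equation}
Operator convexity of the inverse gives $\E\sigma_j^2\ge\sum_l\lambda_l/(1+j\lambda_l)$.

Fix $\epsilon>0$. Compare the posterior mean with the local average of the responses on a fixed fine partition of $\cX$. By Assumption~\ref{A1}, for large $j$ we have $\sigma_j^2\le\epsilon$ unless some cell receives less than half its expected count. That has probability at most $C_\epsilon e^{-c_\epsilon j}$, and always $\sigma_j^2\le b$. So $\E\log(1+\sigma_j^2)\ge(1-\epsilon)\E\sigma_j^2-C_\epsilon e^{-c_\epsilon j}$. Summing over $0\le j<n$ gives
\[
2I_n\ge(1-\epsilon)\sum_l\log(1+n\lambda_l)-C_\epsilon .
\]
Finally, the sum is asymptotic to $(\lambda n)^a\int_0^\infty\log(1+x^{-1/a})dx=(\lambda n)^a\pi/\sin(\pi a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gp}]
\emph{Part (a).} By Lemma~\ref{lem:gp}, $(2I_{2n}-I_{4n})/I_n\to1-(2^a-1)^2<1$. So \eqref{latent} holds in both cases. Given $(\mathbf W,D_n,X)$, the value $f(X)$ is normal with variance $\sigma_n^2$. By \eqref{var}, $e^{-cI_n}/\sigma_n\to0$ in probability. Among intervals of a given length, the centered one has the largest normal probability, so
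\[
\E_F\big[2\Phi(|\cC_n|/(2\sigma_n))-1\big]\ge1-\alpha-o(1).
\]
The probability statement follows at once. The statement on the mean follows from concavity of $\Phi$ on $[0,\infty)$.

\emph{The working prior.} Use half of the tasks to estimate $\E_Ff(x)$ and $\E_Ff(x)f(x')$. On a grid of side $\asymp B^{-1/(8d)}$, average $Y_1\one\{X_1\in Q\}/\mu(Q)$ and $Y_1Y_2\one\{X_1\in Q,X_2\in Q'\}/\{\mu(Q)\mu(Q')\}$ over tasks, for all cells $Q,Q'$. The biases are $O(B^{-\kappa/(8d)})$, and the variances sum to $O(B^{-1/2})$.

Fix a countable family of Gaussian laws in $\cF$ that is dense among all such laws for the supremum distance between these moment functions. Choose $G$ from it within $1/B$ of the smallest distance to the estimates. If $F$ is Gaussian, then with probability tending to one the mean and covariance functions of $G$ are uniformly within $B^{-c}$ of those of $F$. We use this event when bounding length. Coverage will hold for every $G$. The steps below use the remaining tasks.

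\emph{Part (c).} Given $j\le m_1$ design points, the response vectors under $F$ and $G$ are Gaussian with covariances $\succeq\id$. Their means and covariances differ by at most $jB^{-c}$ in Euclidean and Frobenius norm. After whitening, the formula
\[
1+\chi^2\big(N(u,\id+E)\,\|\,N(0,\id)\big)=\det(\id-E^2)^{-1/2}\exp\{u^\top(\id-E)^{-1}u\}
\]
gives $\chi^2(P_F^{m_1}\|P_G^{m_1})\le Cm_1^2B^{-2c}$. The log-determinant is $1$-Lipschitz in trace norm on matrices $\succeq\id$, so $|I_j(G)-I_j(F)|\le m_1^2B^{-c}$. Both bounds are exponentially small in $I_n$. With Lemma~\ref{lem:gp}, this verifies the hypotheses of Theorem~\ref{thm:upper}(b) and (c), with $\epsilon/2$ in place of $\epsilon$. Coverage holds because it is uniform in $G$.

\emph{Part (b).} Let $\widehat\sigma^2$ be $n^{-2}$ plus the posterior variance under $G$, and put $\Delta=\{f(X)-M_G(D_n,X)\}/\widehat\sigma$. The Hermite polynomials satisfy $\E\,\mathrm{He}_l(u+\varepsilon)=u^l$. So $N$ examples of one task give the unbiased estimate
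\[
\widehat\sigma^{-l}\,\mathrm{He}_l\big(Y_N-M_G(D_n,X_N)\big)
\]
of $\E_F\Delta^l$. Its variance is $n^{O(l)}$ uniformly over $F\in\cF$ and $G$, because $M_G$ is affine in the responses with polynomially bounded coefficients. Since $\log B/\log n\to\infty$, averaging over tasks estimates each fixed moment consistently, uniformly over $\cF$.

Choose $r'$ with $2\phi(z)/\alpha<r'<r$. For $Z\sim N(0,1)$, we have $\E(|Z|-z)_+=2\phi(z)-\alpha z<\alpha(r'-z)$. By the method of moments and uniform integrability, there is an integer $l_0$ with the following property. If the first $l_0$ moments of $\Delta$ are within $1/l_0$ of those of $Z$, then $\E(|\Delta|-z)_+\le\alpha(r'-z)$.

Report $M_G\pm r'\widehat\sigma$ if the $l_0$ estimated moments are within $1/(2l_0)$ of those of $Z$, and report $\mathbb R$ otherwise. If one of these true moments is off by more than $1/l_0$, we report $\mathbb R$ with probability tending to one. If none is, then $(M_F-M_G)/\widehat\sigma=\E_F[\Delta\mid D_n,X]$, and the inequalities of Markov and Jensen give
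\[
\PP_F(|M_F-M_G|>r'\widehat\sigma)\le\frac{\E_F(|\Delta|-z)_+}{r'-z}\le\alpha .
\]
So the interval is honest.

If $F$ is Gaussian, the normal conditioning formulas show that $\widehat\sigma^2-n^{-2}-\sigma_n^2$ is uniformly at most $n^{O(1)}B^{-c}$ in modulus. The same bound holds for every fixed $L^p$ norm of $M_F-M_G$. By \eqref{var}, $\sigma_n/\widehat\sigma$ is then bounded and tends to one in probability. Since $\Delta=(\sigma_n/\widehat\sigma)Z+(M_F-M_G)/\widehat\sigma$ with $Z$ standard normal, all moments of $\Delta$ converge to those of $Z$. With probability tending to one, the check passes and $2r'\widehat\sigma\le2r\sigma_n$.
\end{proof}

\end{document}
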